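\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\D}{\mathcal{D}}

\begin{document}

\noindent
{\Large \bf Shape and regularity of paths of maximal tail dependence}

\vspace*{6mm}

\noindent
\rule{\textwidth}{0.2mm}

\medskip

\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\textbf{Abstract.}
Furman, Su and Zitikis proved that the path of maximal dependence of a bivariate copula is continuous whenever it is unique. We strengthen this theorem and turn it into a characterization. A continuous path can move backwards, in either coordinate, only if the slope of the maximal probability against log-area does not decrease, and its backward moves obey an inequality with a universal constant. Consequently, if the copula falls away from its maximum at least like the $p$-th power of the distance, uniformly over a compact range of levels, then on that range the path is monotone and Lipschitz when $p<2$, and has finite $(p+1)/2$-variation when $p\ge 2$. The threshold and the exponent are sharp. We also give necessary and sufficient conditions for a continuous curve and a function to be the path, or the only path, and the maximal probability of a copula, and we construct the smallest such copula. No smoothness of copulas is assumed.

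\bigskip

\noindent
\textit{Keywords and phrases}: copula; tail dependence; maximal dependence; Bertino copula; finite variation.

\noindent
\rule{\textwidth}{0.2mm}

\section{Introduction}
\label{sec-1}

Capital held against two dependent risks is sensitive to the chance that both become extreme together, and this chance is usually read from their copula (cf., e.g., McNeil et al., 2005; Nelsen, 2006; and references therein). Let $C$ be a bivariate copula, that is, the distribution function of a pair $(U,V)$ of uniform random variables on $[0,1]$. Classical indices of lower-tail dependence, such as $\lambda_L=\lim_{u\downarrow 0}C(u,u)/u$, inspect only the squares $[0,u]^2$. Furman et al.\ (2015) proposed to inspect all rectangles $[0,x]\times[0,y]$ of the same area, through the maximal probability
\begin{equation}\label{pistar}
\Pi^*(u):=\max_{u^2\le x\le 1}C(x,u^2/x),\qquad 0<u\le 1,
\end{equation}
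and indices such as $\lambda_L^*=\lim_{u\downarrow 0}\Pi^*(u)/u$. A curve of maximizers that approaches the origin is a \textit{path of maximal dependence}. Their Theorem 2.3 states that a unique path is continuous, and they close their paper by asking for further properties of the paths. Two questions arise:
\begin{enumerate}[1)]
\item Besides continuity, what must a path satisfy?
\item Which curves are paths, and with which maximal probabilities?
\end{enumerate}

Subsequent work has identified the path of the positively correlated Gaussian copula (Furman et al., 2016), estimated the indices (Sun et al., 2022), and developed counterparts based on tail copulas (Koike et al., 2023; Koike et al., 2026b). The closest general result is due to Koike et al.\ (2026a). When $C$ has a non-degenerate tail copula $\Lambda$, they prove that a path exists. When, in addition, $b\mapsto\Lambda(b,1/b)$ has a single maximizer, they prove that every path has a limiting direction at the origin. As far as we know, continuity has remained the only general regularity property of a unique path away from the origin, and question 2) has not been treated.

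We address both questions for continuous paths, and hence for all unique ones. The proof of the continuity theorem does not exploit the two-increasing property beyond the continuity of $C$. We show that this property ties the backward moves of the path to the slope of $\Pi^*$ (Theorem \ref{th-main}). Under a growth condition at the maximum, this yields sharp regularity of the path (Theorem \ref{th-reg}). It also leads to a necessary and sufficient answer to question 2) (Theorem \ref{th-char}), which takes a simple form when $\Pi^*(u)/u^2$ is decreasing (Theorem \ref{th-simple}) and contains a converse of the continuity theorem (Corollary \ref{cor}).

Section \ref{sec-2} sets up the notation and states the basic inequalities. Regularity is the subject of Section \ref{sec-3}, and the characterization that of Section \ref{sec-4}. Examples follow in Section \ref{sec-5} and final remarks in Section \ref{sec-6}. The proofs are collected in Appendix \ref{appendix}.

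\section{Paths of maximal dependence and their retreats}
\label{sec-2}

We call $\sqrt{xy}$ the \textit{level} of the point $(x,y)$. The first definition is that of Furman et al.\ (2015).

\begin{definition}\rm
Let $\varphi(u)\in[u^2,1]$ for $0<u\le 1$, and put $\psi(u):=u^2/\varphi(u)$. The function $\varphi$ is admissible if $\varphi(u)\to0$ and $\psi(u)\to0$ when $u\downarrow0$. It is a function of maximal dependence of $C$ if, moreover, $C(\varphi(u),\psi(u))=\Pi^*(u)$ for all $u$. Its path is the curve $u\mapsto(\varphi(u),\psi(u))$. We set $\varphi(0)=\psi(0)=\Pi^*(0)=0$.
\end{definition}

Admissibility survives a change at a single level. Hence a function of maximal dependence is the only one exactly when the maximizer in (\ref{pistar}) is unique at every level.

Let $\varphi$ be a function of maximal dependence and let $0<u<v\le1$. Every point of level $u$ lies below a point of level $v$, and multiplying either coordinate of $(\varphi(v),\psi(v))$ by $u^2/v^2$ gives a point of level $u$. Since $C$ is non-decreasing and $1$-Lipschitz in each variable,
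\begin{equation}\label{lip}
0\le \Pi^*(v)-\Pi^*(u)\le \min\{\varphi(v),\psi(v)\}\,(1-u^2/v^2)\le 2(v-u).
\end{equation}
Thus the set $\D$ of points of $(0,1)$ where $\Pi^*$ is differentiable has full measure. On $\D$ we define the \textit{slope}
\[
m(u):=\frac{u}{2}\,\frac{d\Pi^*(u)}{du},
\]
which is the derivative of $\Pi^*$ with respect to the log-area $\log u^2$. By (\ref{lip}),
\begin{equation}\label{mbound}
0\le m(u)\le\min\{\varphi(u),\psi(u)\}.
\end{equation}

We need two more quantities. One measures how far the path moves backwards, and the other how much probability is lost by leaving the path.

\begin{definition}\rm
For $0<u<v\le1$, the retreat of the path from $u$ to $v$ is
\[
\rho(u,v):=\max\left\{0,\;1-\frac{\varphi(v)}{\varphi(u)},\;1-\frac{\psi(v)}{\psi(u)}\right\}.
\]
With $d(x,x'):=|x-x'|/\max\{x,x'\}$, the gap on a compact interval $I\subset(0,1)$ is
\[
\gamma_I(h):=\inf\big\{\Pi^*(u)-C(x,u^2/x):\ u\in I,\ x\in[u^2,1],\ d(x,\varphi(u))\ge h\big\}
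\]
for $h\ge0$, where $\inf\emptyset=\infty$.
\end{definition}

Since $d(x,\varphi(u))=d(u^2/x,\psi(u))$, both notions treat the two coordinates alike. The function $\gamma_I$ is non-decreasing. When $\varphi$ is continuous, compactness shows that $\gamma_I$ is left-continuous, and that it is positive for all $h>0$ if and only if the maximizer is unique at every level in $I$.

\begin{example}\label{ex-mo}\rm
For the Marshall-Olkin copula $\min\{x^{1-a}y,xy^{1-b}\}$ with $a,b\in(0,1]$, Furman et al.\ (2015) found $\varphi(u)=u^{2b/(a+b)}$, so there are no retreats. The ratio $C(x,u^2/x)/\Pi^*(u)$ equals $(x/\varphi(u))^b$ for $x\le\varphi(u)$ and $(\varphi(u)/x)^a$ for $x\ge\varphi(u)$. Hence $\gamma_I(h)\ge\min\{a,b\}\,\Pi^*(\min I)\,h$. We shall see that such a gap rules out retreats for every copula.
\end{example}

Our first theorem says that a retreat has to be paid for by an increase of the slope, and that the total available for such payments is bounded.

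\begin{theorem}\label{th-main}
Let $\varphi$ be a continuous function of maximal dependence of a copula $C$.
\begin{enumerate}[(i)]
\item If $u<v$ belong to $\D$ and $\rho(u,v)>0$, then
\begin{equation}\label{law}
m(v)-m(u)\ge\frac{\gamma_{[u,v]}\big(\rho(u,v)\big)}{2\log(v/u)} .
\end{equation}
In particular $m(u)\le m(v)$, and $m(u)<m(v)$ when $\varphi$ is the only function of maximal dependence.
\item For any non-degenerate intervals $[u_i,v_i]\subset(0,1)$ with disjoint interiors,
\begin{equation}\label{energy}
\sum_i\frac{\rho(u_i,v_i)\;\gamma_{[u_i,v_i]}\big(\rho(u_i,v_i)\big)}{\log(v_i/u_i)}\le 8 .
\end{equation}
\end{enumerate}
\end{theorem}

By the theorem of Furman et al.\ (2015), this applies to every copula that has exactly one function of maximal dependence.

Part (i) has a relative in consumer theory. In logarithmic coordinates, (\ref{pistar}) maximizes a supermodular utility on a budget line, and $m$ is the marginal utility of income. Supermodularity together with concavity is known to make demand monotone in income (cf.\ Chipman, 1977; Quah, 2007). For a smooth utility with a non-degenerate maximum, implicit differentiation also shows that $m'\ge0$ at any level where a coordinate has negative derivative. Theorem \ref{th-main} requires neither concavity nor smoothness, and it compares two arbitrary levels, between which the path may oscillate.

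\section{Regularity of paths}
\label{sec-3}

Fix $I=[\alpha,\beta]\subset(0,1)$. We say that the maximum has \textit{growth of order} $p>0$ on $I$ if, for some $c>0$,
\begin{equation}\label{growth}
\gamma_I(h)\ge c\,h^p\quad\textrm{for all}\quad h\ge0 .
\end{equation}
A corner, as in Example \ref{ex-mo}, corresponds to $p=1$, and a smooth non-degenerate maximum to $p=2$. Recall that $\varphi$ has finite $q$-variation on $I$ if the sums $\sum_i|\varphi(w_i)-\varphi(w_{i-1})|^q$ are bounded over all partitions of $I$.

Under (\ref{growth}), the standard stability argument for maximizers (cf., e.g., Bonnans and Shapiro, 2000) gives H\"older continuity of order $1/p$ and therefore finite $p$-variation. For copulas more is true.

\begin{theorem}\label{th-reg}
Let $\varphi$ be a continuous function of maximal dependence of a copula.
\begin{enumerate}[(i)]
\item If $\limsup_{h\downarrow0}\gamma_I(h)/h^2=\infty$, in particular if (\ref{growth}) holds with $p<2$, then $\varphi$ and $\psi$ are non-decreasing and Lipschitz on $I$.
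\item If (\ref{growth}) holds with $p\ge2$, then $\varphi$ and $\psi$ have finite $(p+1)/2$-variation on $I$, besides being H\"older continuous of order $1/p$ there.
\end{enumerate}
Moreover, for every $p\ge2$ there is a copula with exactly one function of maximal dependence $\varphi$ such that, on $I=[1/4,1/2]$, condition (\ref{growth}) holds, $\varphi$ has infinite $q$-variation for every $0<q<(p+1)/2$, and $\varphi$ is not H\"older continuous of any order above $1/p$.
\end{theorem}

The guaranteed variation exponent therefore jumps at $p=2$, from $1$ to $3/2$. The last statement also shows that the gain from $p$ to $(p+1)/2$ cannot come from a better H\"older exponent.

\section{Prescribed paths and maximal probabilities}
\label{sec-4}

We now start from a curve and a function, and look for a copula.

\begin{definition}\rm
A candidate is a pair $(\varphi,\Pi)$ in which $\varphi$ is continuous and admissible, and $\Pi:[0,1]\to[0,1]$ is non-decreasing and Lipschitz with $\Pi(0)=0$ and $\Pi(1)=1$. We define $\psi$, $\rho$, $\D$ and $m$ as before, with $\Pi$ in place of $\Pi^*$.
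\begin{enumerate}[(1)]
\item The candidate is ordered if $m(u)\le m(v)$ whenever $u<v$ belong to $\D$ and $\rho(u,v)>0$. It is strictly ordered if $m(u)<m(v)$ for all such $u$ and $v$.
\item A copula realizes the candidate if $\Pi^*=\Pi$ and $\varphi$ is one of its functions of maximal dependence. It realizes the candidate strictly if it has no other function of maximal dependence.
\end{enumerate}
\end{definition}

By (\ref{lip}) and the continuity theorem, every copula with a unique path strictly realizes some candidate.

Given a candidate, for $u\in\D$ and $0<x\le1$ let
\[
a_u(x):=
\begin{cases}
\sup\{m(v):\ v\in\D,\ v<u,\ \varphi(v)>x\} & \textrm{when}\quad x\ge\varphi(u),\\
\inf\{m(v):\ v\in\D,\ v>u,\ \varphi(v)<x\} & \textrm{when}\quad x<\varphi(u),
\end{cases}
\]
with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. Define $b_u(y)$ in the same way from $\psi$. For $0\le x,y\le1$, put
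\begin{gather}
W_u(x,y):=\Pi(u)+\int_{\varphi(u)}^x\min\Big\{1,\frac{a_u(z)}{z}\Big\}dz+\int_{\psi(u)}^y\min\Big\{1,\frac{b_u(z)}{z}\Big\}dz,\label{W}\\
L(x,y):=\sup_{u\in\D}W_u(x,y).\label{L}
\end{gather}

\begin{theorem}\label{th-char}
A candidate $(\varphi,\Pi)$ is realized by some copula if and only if it is ordered and
\begin{equation}\label{test}
L(x,y)\le\Pi(\sqrt{xy})\quad\textrm{for all}\quad 0\le x,y\le1 .
\end{equation}
In that case $L$ is a copula, and it is the pointwise smallest one that realizes the candidate. The candidate is strictly realized by some copula if and only if, in addition, inequality (\ref{test}) is strict at every point of $(0,1]^2$ off the path.
\end{theorem}

The test simplifies when $\Pi(u)/u^2$ is non-increasing. The maximal probability has this property whenever $C(x,y)/x$ is non-increasing in $x$, which is the familiar left-tail decreasing condition (cf.\ Nelsen, 2006). To see this, multiply the first coordinate of a maximizer of level $v$ by $u^2/v^2$.

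\begin{theorem}\label{th-simple}
Let $(\varphi,\Pi)$ be a candidate.
\begin{enumerate}[(i)]
\item Suppose that $\Pi(u)/u^2$ is non-increasing. Then the candidate is realized by some copula if and only if it is ordered and $\Pi\le\min\{\varphi,\psi\}$.
\item Suppose that $\Pi(u)/u^2$ is strictly decreasing. Then the candidate is strictly realized by some copula if and only if it is strictly ordered, $\Pi$ is strictly increasing, and $\Pi\le\min\{\varphi,\psi\}$.
\end{enumerate}
\end{theorem}

In this class, then, the ordering found in Theorem \ref{th-main} and the Fr\'echet upper bound are the only links between a continuous path and its maximal probability. When $\Pi$ is left free, we obtain the exact form of the continuity theorem.

\begin{corollary}\label{cor}
An admissible function $\varphi$ is the only function of maximal dependence of some copula if and only if it is continuous and $u^2<\varphi(u)<1$ for all $0<u<1$.
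\end{corollary}

Copulas with prescribed values on an \textit{increasing} curve are well understood (cf., e.g., Fredricks and Nelsen, 2002; Tankov, 2011; Ouyang et al., 2024; and references therein). If $\varphi$ and $\psi$ are non-decreasing, then $W_u(x,y)=\Pi(u)-(\varphi(u)-x)^+-(\psi(u)-y)^+$, and $L$ is the lower bound of Tankov (2011), which for the diagonal is the Bertino copula. Formula (\ref{L}) extends this construction to non-monotone paths of maximal dependence. The argument that the supremum is two-increasing is a standard one from the theory of supermodular functions (cf.\ Topkis, 1998).

\section{Examples}
\label{sec-5}

\subsection{Paths with a given tail order}

Let $\Pi(u)=u^\kappa$ with $1\le\kappa<2$. The slope $m(u)=\kappa u^\kappa/2$ is strictly increasing, so every candidate $(\varphi,\Pi)$ is strictly ordered. By Theorem \ref{th-simple}, $\varphi$ is the only function of maximal dependence of a copula with $\Pi^*(u)=u^\kappa$ if and only if $\varphi$ is continuous and
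\[
u^\kappa\le\varphi(u)\le u^{2-\kappa}\quad\textrm{for all}\quad 0\le u\le1 .
\]
When $\kappa>1$, this includes nowhere differentiable functions. Smoothness of $\Pi^*$ is therefore no substitute for the growth condition in Theorem \ref{th-reg}.

\subsection{Paths without a limiting direction}

Let $0<\lambda<1$ and
\[
\Pi(u)=\lambda u+(1-\lambda)u^2,\qquad \varphi(u)=u\,\big(\lambda+(1-\lambda)u\big)^{\sin(1/u)} .
\]
The conditions of Theorem \ref{th-simple}(ii) hold. We obtain a copula with a unique path and $\lambda_L^*=\lambda$ for which the limit points of $\varphi(u)/u$ at $0$ fill the interval $[\lambda,1/\lambda]$. Thus the limiting direction of Koike et al.\ (2026a) cannot be deduced from uniqueness of the path and positivity of $\lambda_L^*$ alone.

\subsection{An oscillating ordinal sum}
\label{sub-osc}

This is the copula announced at the end of Theorem \ref{th-reg}. Fix $p\ge2$. Starting at $1/4$, place adjacent closed intervals, called blocks, of lengths $\ell_j=c_0/(j\log^2(j+1))$, $j\ge1$, where $c_0$ is such that $\sum_j\ell_j=1/100$. Put
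\[
(n_j,\delta_j)=
\begin{cases}
\big(\lfloor\ell_j^{(1-p)/2}/2\rfloor,\ \ell_j^{(1+p)/2}\big) & \textrm{when $j$ is odd},\\
(1,\ \ell_j^{p}) & \textrm{when $j$ is even}.
\end{cases}
\]
Consider one block $B=[t,t+\ell]$, dropping the index. In both cases
\begin{equation}\label{par}
n\ge1,\qquad n\delta\le\ell/2,\qquad n\ell^p\le\delta .
\end{equation}
Let $J$ be the closed interval of length $n\delta$ with the same centre as $B$. Define $\Pi$ on $B$ by requiring that $\Pi(t)=t$ and that $\Pi'$ equal $1/2$ to the left of $J$, equal $3/2$ to the right of $J$, and interpolate linearly on $J$. Let
\[
\varphi(u)=u+\frac{\ell}{8}\sin^2\Big(\frac{\pi(u-\min J)}{\delta}\Big)\mathbf{1}_J(u).
\]
Outside the blocks, set $\varphi(u)=\Pi(u)=u$. On each square $B\times B$, let
\begin{equation}\label{osc}
\begin{gathered}
C(x,y)=\min\{x,y,H(x,y)\},\\
H(x,y)=\Pi(\sqrt{xy})-\frac{\delta}{100\,n\ell^2}\big(x-\varphi(\sqrt{xy})\big)^2,
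\end{gathered}
\end{equation}
and let $C(x,y)=\min\{x,y\}$ elsewhere. The odd blocks produce the large variation, and the even blocks limit the H\"older exponent. The calculations are in Appendix \ref{appendix}.

\section{Concluding notes}
\label{sec-6}

Taken alone, a unique path of maximal dependence can be any continuous admissible path that avoids the boundary of the unit square at all levels in $(0,1)$. Once the maximal probability or the sharpness of the maximum is known, the path is constrained. We have described the first constraint exactly and found the best regularity exponents implied by the second.

Our results are bivariate and concern continuous paths. Paths with jumps, which can occur only when maximizers are not unique, are not covered. Nor do we know the analogue of Theorem \ref{th-main} in higher dimensions, or the best constant in (\ref{energy}).

\section*{References}
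\def\hang{\hangindent=\parindent\noindent}

\hang
\textsc{Bonnans, J.F. and Shapiro, A.} (2000) \textit{Perturbation Analysis of Optimization Problems.} Springer, New York.

\hang
\textsc{Chipman, J.S.} (1977) An empirical implication of Auspitz-Lieben-Edgeworth-Pareto complementarity. \textit{Journal of Economic Theory} 14, 228--231.

\hang
\textsc{Fredricks, G.A. and Nelsen, R.B.} (2002) The Bertino family of copulas. In: \textit{Distributions with Given Marginals and Statistical Modelling.} Kluwer, Dordrecht.

\hang
\textsc{Furman, E., Kuznetsov, A., Su, J. and Zitikis, R.} (2016) Tail dependence of the Gaussian copula revisited. \textit{Insurance: Mathematics and Economics} 69, 97--103.

\hang
\textsc{Furman, E., Su, J. and Zitikis, R.} (2015) Paths and indices of maximal tail dependence. \textit{ASTIN Bulletin} 45, 661--678. arXiv:1405.1326.

\hang
\textsc{Koike, T., Hofert, M. and Tsunekawa, H.} (2026a) Tail copula representation of path-based maximal tail dependence. arXiv:2604.05985.

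\hang
\textsc{Koike, T., Hofert, M. and Tsunekawa, H.} (2026b) Measuring multivariate maximal tail dependence. arXiv:2605.25766.

\hang
\textsc{Koike, T., Kato, S. and Hofert, M.} (2023) Measuring non-exchangeable tail dependence using tail copulas. \textit{ASTIN Bulletin} 53, 466--487.

\hang
\textsc{McNeil, A.J., Frey, R. and Embrechts, P.} (2005) \textit{Quantitative Risk Management.} Princeton University Press, Princeton.

\hang
\textsc{Nelsen, R.B.} (2006) \textit{An Introduction to Copulas.} (Second Edition.) Springer, New York.

\hang
\textsc{Ouyang, Y., Sun, Y. and Zhang, H.-P.} (2024) On the pointwise supremum of the set of copulas with a given curvilinear section. arXiv:2412.20629.

\hang
\textsc{Quah, J.K.-H.} (2007) The comparative statics of constrained optimization problems. \textit{Econometrica} 75, 401--431.

\hang
\textsc{Sun, N., Yang, C. and Zitikis, R.} (2022) Tail maximal dependence in bivariate models: estimation and applications. arXiv:2207.13248.

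\hang
\textsc{Tankov, P.} (2011) Improved Fr\'echet bounds and model-free pricing of multi-asset options. \textit{Journal of Applied Probability} 48, 389--403.

\hang
\textsc{Topkis, D.M.} (1998) \textit{Supermodularity and Complementarity.} Princeton University Press, Princeton.

\appendix
\section{Appendix: proofs}
\label{appendix}

Every statement about $\varphi$ below has a counterpart for $\psi$, obtained by exchanging the coordinates. Given a copula, let $K(x,y)=\mathbf{P}[V\le y\mid U=x]$ be a regular conditional distribution function, and put
\[
k_u(x):=K(x,u^2/x)=\mathbf{P}[UV\le u^2\mid U=x].
\]
This is non-decreasing in $u$. The following lemma is the core of the paper.

\begin{lemma}\label{lem-key}
Let $\varphi$ be a continuous function of maximal dependence, let $0<u<v<1$, and suppose that $\varphi(v)<\varphi(u)$. There is a non-increasing function $g$ on $(\varphi(v),\varphi(u))$ such that
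\[
xk_u(x)\le g(x)\le xk_v(x)\quad\textrm{almost everywhere}.
\]
Furthermore, $g\ge m(u)$ if $u\in\D$, and $g\le m(v)$ if $v\in\D$.
\end{lemma}

\begin{proof}
Put $s_-=\log\varphi(v)$, $s_+=\log\varphi(u)$ and $M(r)=\Pi^*(e^{r/2})$. For $s\in(s_-,s_+]$, let $w(s)$ be the first level in $[u,v]$ at which $\varphi=e^s$, and let $w(s_-)=v$. Since $\varphi$ is continuous, $w$ is well defined and strictly decreasing. So are $\tau(s):=2\log w(s)$ and $y(s):=\psi(w(s))=e^{\tau(s)-s}$. Define
\[
f(s)=\int_{s_-}^s e^zK(e^z,y(z))\,dz .
\]
We have $y(z)\le y(s)$ for $z\ge s$ and $y(z)\ge y(s)$ for $z\le s$. Hence, for $s,s'\in[s_-,s_+]$ in either order,
\[
f(s')-f(s)\le\int_s^{s'}e^zK(e^z,y(s))\,dz=C(e^{s'},y(s))-C(e^s,y(s)).
\]
The point $(e^s,y(s))$ is on the path, and so
\begin{equation}\label{star}
f(s')-f(s)\le M\big(\tau(s)+s'-s\big)-M\big(\tau(s)\big).
\end{equation}

We claim that $f$ is concave. Suppose not. Inequality (\ref{star}) is unchanged when the same linear function is subtracted from $f$ and $M$. In proving the claim we may thus assume that $f(c_1)=f(c_2)>\min_{[c_1,c_2]}f$ for some $[c_1,c_2]\subset[s_-,s_+]$. Let $s_0\in(c_1,c_2)$ be the largest minimizer on this interval, and let $\tau_0=\lim_{s\downarrow s_0}\tau(s)$. Taking $s'=s-z$ in (\ref{star}) and letting $s\downarrow s_0$, we get
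\begin{equation}\label{locmin}
M(\tau_0-z)-M(\tau_0)\ge f(s_0-z)-f(s_0)\ge0\quad\textrm{for}\quad 0\le z\le s_0-c_1 .
\end{equation}
For $s>s_0$, the step $\eta(s):=\tau_0-\tau(s)$ is positive and increasing, and it tends to $0$ when $s\downarrow s_0$. Choose $s_1>s_0$ with $\eta(s_1)\le s_0-c_1$ and $s_1+\eta(s_1)\le c_2$. For $s\in(s_0,s_1]$, inequalities (\ref{star}) and (\ref{locmin}) give
\[
f(s+\eta(s))-f(s)\le M(\tau_0)-M(\tau_0-\eta(s))\le0 .
\]
Iterate the map $s\mapsto s+\eta(s)$. The steps do not shrink, so the iterates enter $(s_1,c_2]$ after finitely many of them, and $f$ does not increase on the way. Therefore $\min_{[s_1,c_2]}f\le f(s)$ for every $s\in(s_0,s_1]$. Letting $s\downarrow s_0$ contradicts the choice of $s_0$, and the claim follows.

Let $g(e^s)$ be the right derivative of $f$ at $s$. It is non-increasing, and it equals $e^sk_{w(s)}(e^s)$ for almost every $s$. Since $u\le w(s)\le v$, the first assertion holds. Next, (\ref{star}) with $s=s_+$ gives
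\[
f(s_+)-f(s_+-z)\ge M(2\log u)-M(2\log u-z)
\]
for small $z>0$. If $u\in\D$, the left derivative of $f$ at $s_+$ is thus at least $M'(2\log u)=m(u)$, and $g\ge m(u)$ by concavity. Likewise, if $v\in\D$, then (\ref{star}) with $s=s_-$ shows that the right derivative of $f$ at $s_-$ is at most $m(v)$, and so $g\le m(v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}]
(i) Lemma \ref{lem-key} and its counterpart for $\psi$ already show that $m(u)\le m(v)$ for all $u<v$ in $\D$ with $\rho(u,v)>0$. To prove (\ref{law}), assume by symmetry that $\varphi(v)<\varphi(u)$. Let $v_0\in(u,v]$ be the first level after $u$ with $\varphi(v_0)=\varphi(v)$, and put $x_0=\varphi(u)$ and $y_0=v_0^2/x_0$. Then $\psi(u)<y_0<\psi(v_0)$, so $y_0=\psi(w)$ for some $w\in(u,v_0)$, and $\varphi(w)=x_0w^2/v_0^2<x_0$.

Apply Lemma \ref{lem-key} to the levels $u<w$. For almost every $x\in(\varphi(w),x_0)$ we obtain $K(x,y_0)\ge k_w(x)\ge m(u)/x$. Integration gives
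\[
C(x_0,y_0)-\Pi^*(w)\ge 2m(u)\log(v_0/w).
\]
On $[u,v_0)$ we have $\varphi>\varphi(v)$, and hence $m\le m(v)$ almost everywhere. Thus
\[
\Pi^*(v_0)-\Pi^*(w)\le 2m(v)\log(v_0/w).
\]
Subtracting, we get $\Pi^*(v_0)-C(x_0,y_0)\le2(m(v)-m(u))\log(v/u)$. The point $(x_0,y_0)$ has level $v_0$, and $d(x_0,\varphi(v_0))=\rho(u,v)$. This proves (\ref{law}). The gap is positive under uniqueness, which gives the strict inequality.

(ii) It suffices to treat finitely many intervals with $\rho_i:=\rho(u_i,v_i)>0$. We may also assume that they are disjoint and have end-points in $\D$. Indeed, $\D$ is dense, shrinking an interval can only increase its gap, $\rho$ is continuous, and each $\gamma_I$ is lower semicontinuous.

Consider first the indices with $\varphi(v_i)<\varphi(u_i)$. For these, $\psi(u_i)/\psi(v_i)\le1-\rho_i$. The open rectangles
\[
R_i=\big(\psi(u_i),\psi(v_i)\big)\times\big(m(u_i),m(v_i)\big)
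\]
are disjoint: if $v_i<u_j$ and $R_i$ met $R_j$, then $\psi(u_j)<\psi(v_i)$ and $m(u_j)<m(v_i)$, contrary to (i). By (\ref{mbound}), the lower-left and upper-right corners of $R_i$ lie in the triangle $T=\{(y,z):0\le z\le y\le1\}$, and hence so does the lower-right half of $R_i$. The measure $y^{-1}dy\,dz$ gives mass $1$ to $T$, and it gives this half of $R_i$ mass at least
\[
\frac{\psi(v_i)-\psi(u_i)}{2\psi(v_i)}\big(m(v_i)-m(u_i)\big)\ge\frac{\rho_i}{2}\big(m(v_i)-m(u_i)\big).
\]
So the sum of $\rho_i(m(v_i)-m(u_i))$ over these indices is at most $2$. By symmetry, the sum over all indices is at most $4$, and (\ref{law}) yields (\ref{energy}).
\end{proof}

\begin{proof}[Proof of parts (i) and (ii) of Theorem \ref{th-reg}]
For $u<v$ we have $\varphi(v)/\varphi(u)\ge1-\rho(u,v)$ and $\varphi(u)/\varphi(v)\ge(u/v)^2(1-\rho(u,v))$. Hence
\begin{equation}\label{incr}
|\varphi(v)-\varphi(u)|\le d(\varphi(u),\varphi(v))\le\rho(u,v)+2\log(v/u).
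\end{equation}
Write $S=\log(\beta/\alpha)$.

(i) If $\varphi$ is not non-decreasing on $I$, then $A:=\log(\varphi(u)/\varphi(v))>0$ for some $u<v$ in the interior of $I$. Let $0<h\le\min\{1/2,A/4\}$ and $n=\lfloor A/(2h)\rfloor\ge A/(4h)$. For $0\le j\le n$, let $w_j$ be the first level in $[u,v]$ at which $\varphi=\varphi(u)e^{-2jh}$. Then $\rho(w_{j-1},w_j)=1-e^{-2h}>h$. Move the $w_j$ slightly into $\D\cap I$, keeping these retreats above $h$. By (\ref{law}), the Cauchy-Schwarz inequality and $0\le m\le1$,
\[
n\sqrt{\gamma_I(h)}\le\sum_{j=1}^n\Big(2\log\frac{w_j}{w_{j-1}}\Big)^{1/2}\big(m(w_j)-m(w_{j-1})\big)^{1/2}\le\sqrt{2S}.
\]
Thus $\gamma_I(h)\le32Sh^2/A^2$ for all small $h$, contrary to the assumption. The same argument applies to $\psi$. So $\rho=0$ on $I$, and (\ref{incr}) gives the Lipschitz property.

(ii) By (\ref{law}), $c\rho(u,v)^p\le2\log(v/u)$ for $u<v$ in $\D\cap I$, and by continuity for all $u<v$ in $I$. With (\ref{incr}), this is the H\"older bound. For a partition $w_0<\dots<w_n$ of $I$, put $\rho_i=\rho(w_{i-1},w_i)$, $\sigma_i=\log(w_i/w_{i-1})$ and $q=(p+1)/2$. By (\ref{energy}),
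\[
\sum_i\rho_i^{q}\le\Big(\sum_i\frac{\rho_i^{p+1}}{\sigma_i}\Big)^{1/2}\Big(\sum_i\sigma_i\Big)^{1/2}\le\Big(\frac{8S}{c}\Big)^{1/2}.
\]
Since also $\sum_i\sigma_i^q\le S^q$, the $q$-variation is finite by (\ref{incr}).
\end{proof}

The remaining proofs construct copulas, and they share an elementary step.

\begin{lemma}\label{lem-min}
Let $H$ be two-increasing on $[t,t']^2$, and non-decreasing and $1$-Lipschitz in each variable, with $H(t,t)\ge t$ and $H(t',t')\ge t'$. Then $\min\{x,y,H(x,y)\}$ is two-increasing and equals $\min\{x,y\}$ on the boundary of the square.
\end{lemma}

\begin{proof}
Monotonicity gives $H\ge\min\{x,y\}$ on the two sides through $(t,t)$, and the Lipschitz property gives it on the other two sides. Let $G=\min\{x,H\}$, and take $x_1<x_2$ and $y_1<y_2$. The sum $G(x_1,y_1)+G(x_2,y_2)$ is one of
\[
H(x_1,y_1)+H(x_2,y_2),\quad x_1+x_2,\quad x_1+H(x_2,y_2),\quad H(x_1,y_1)+x_2 .
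\]
The first is at least $H(x_1,y_2)+H(x_2,y_1)$, and the last two are at least $x_1+H(x_2,y_1)$. All four are therefore at least $G(x_1,y_2)+G(x_2,y_1)$. So $G$ is two-increasing. It is also non-decreasing and $1$-Lipschitz in each variable, and the same argument applies to $\min\{y,G\}$.
\end{proof}

\begin{proof}[Proof of the last statement of Theorem \ref{th-reg}]
We use the construction of Section \ref{sub-osc}. On one square $B\times B$, write $u=\sqrt{xy}$, $\Delta=x-\varphi(u)$ and $\varepsilon=\delta/(100n\ell^2)$, so that $H=\Pi(u)-\varepsilon\Delta^2$. Subscripts $x$ and $y$ denote partial derivatives.

The function $u-\Pi(u)$ is concave on $B$ and vanishes at the end-points of $B$. At the end-points of $J$ it equals $(\ell-n\delta)/4\ge\ell/8$. Hence $\psi(u)\ge2u-\varphi(u)\ge\Pi(u)$, and
\begin{equation}\label{inside}
t\le\Pi(u)\le\psi(u)\le u\le\varphi(u)\le t+\ell .
\end{equation}
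In particular $|\Delta|\le\ell$. Since $B\subset[1/4,1/2]$, $\ell\le1/100$ and $\delta\le\ell/2$, we have
\begin{gather*}
u_x,u_y\in[0.49,0.51],\qquad u_xu_y=1/4,\qquad 0<u_{xy}\le1,\\
|\varphi'|\le\ell/\delta,\qquad|\varphi''|\le3\ell/\delta^2,\qquad|\Delta_x|,|\Delta_y|\le2\ell/\delta .
\end{gather*}
Thus $H_x$ and $H_y$ differ from $\Pi'u_x$ and $\Pi'u_y$ by at most $4\varepsilon\ell^2/\delta\le0.04$, and so they lie in $[0,1]$. The gradient of $H$ is Lipschitz, and almost everywhere
\begin{gather*}
H_{xy}=\Pi''/4+\Pi'u_{xy}-2\varepsilon(\Delta_x\Delta_y+\Delta\Delta_{xy}),\\
\Delta_{xy}=-\varphi''/4-\varphi'u_{xy}.
\end{gather*}
When $u\in J$, we have $|\Delta_x\Delta_y+\Delta\Delta_{xy}|\le5\ell^2/\delta^2$ and $\Pi''=1/(n\delta)$, so $H_{xy}\ge(1/4-1/10)/(n\delta)>0$. When $u\notin J$, we have $\Delta_x\Delta_y=-(1-u_x)u_y\le-0.24$ and $|\Delta\Delta_{xy}|\le0.01$, so again $H_{xy}>0$. Finally, $H(t,t)=t$ and $H(t+\ell,t+\ell)=t+\ell$. By Lemma \ref{lem-min}, the function $C$ in (\ref{osc}) is a rescaled copula on each square. Hence $C$ is an ordinal sum of copulas and so a copula (cf.\ Nelsen, 2006, Section 3.2.2).

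Fix a level $u$ in the interior of $B$. By (\ref{inside}), $C(\varphi(u),\psi(u))=\Pi(u)$. On the arc of the hyperbola $xy=u^2$ that lies in the square, (\ref{par}) and $p\ge2$ give
\[
\Pi(u)-C(x,y)\ge\varepsilon\Delta^2\ge\varepsilon\ell^{2-p}|\Delta|^p\ge|\Delta|^p/100 .
\]
This arc contains $(u,u)$. From its end-points outwards, $C=\min\{x,u^2/x\}$, which decreases at a rate of at least $1/16$ as $x$ moves away. Consequently,
\[
\Pi(u)-C(x,u^2/x)\ge\frac{2^{1-p}}{100}\,|x-\varphi(u)|^p\quad\textrm{for all}\quad x\in[u^2,1].
\]
At any level outside the interiors of the blocks, $C=\min\{x,y\}$ on the whole hyperbola. The only maximizer is then $x=u$, and the same bound holds if $u\in I$. So $\varphi$ is the only function of maximal dependence. Since $d(x,\varphi(u))\le4|x-\varphi(u)|$ for $u\in I$, condition (\ref{growth}) holds.

In block $j$, the function $\varphi$ rises by at least $\ell_j/8$ on each of $n_j$ disjoint intervals of length $\delta_j/2$. For even $j$ we have $\delta_j=\ell_j^p$, which excludes H\"older exponents above $1/p$. For odd $j$ we have $n_j\ell_j^q\ge\ell_j^{\,q-(p-1)/2}/4$. When $q<(p+1)/2$, the last exponent is below $1$, and the sum over odd $j$ diverges.
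\end{proof}

\begin{lemma}\label{lem-L}
If the candidate $(\varphi,\Pi)$ is ordered, then $\min\{x,y,L(x,y)\}$ is a copula, and $L(\varphi(u),\psi(u))\ge\Pi(u)$ for all $u$.
\end{lemma}

\begin{proof}
Let $u<u'$ belong to $\D$. We first show that $a_u\le a_{u'}$ almost everywhere. If $x$ lies above both $\varphi(u)$ and $\varphi(u')$, or below both, this follows from inclusion of the sets in the definition. If $\varphi(u)<x<\varphi(u')$, then any $v<u$ and $v'>u'$ in $\D$ with $\varphi(v)>x>\varphi(v')$ satisfy $m(v)\le m(v')$, which gives the inequality. Finally, let $\varphi(u')<x'<x<\varphi(u)$. By continuity, there is $v\in\D\cap(u,u')$ with $x'<\varphi(v)<x$, and so $a_u(x)\le m(v)\le a_{u'}(x')$. The function $a_{u'}$ is monotone on $[\varphi(u'),1]$. Letting $x'\uparrow x$ gives the inequality outside a countable set.

Likewise $b_u\le b_{u'}$ almost everywhere, so $W_{u'}-W_u$ is non-decreasing in each variable. Take $x_1<x_2$ and $y_1<y_2$, and let $P_1,P_2$ be the points $(x_1,y_2)$ and $(x_2,y_1)$ in either order. Since $W_u$ is a function of $x$ plus a function of $y$,
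\begin{align*}
W_u(P_1)+W_{u'}(P_2)&=W_u(x_1,y_1)+W_u(x_2,y_2)+(W_{u'}-W_u)(P_2)\\
&\le W_u(x_1,y_1)+W_{u'}(x_2,y_2).
\end{align*}
This also holds for $u=u'$. Taking suprema shows that $L$ is two-increasing.

Like every $W_u$, the function $L$ is non-decreasing and $1$-Lipschitz in each variable. For $u\in\D$ we have $L(\varphi(u),\psi(u))\ge W_u(\varphi(u),\psi(u))=\Pi(u)$, and this extends to $u\in[0,1]$ by continuity. In particular $L(0,0)\ge0$ and $L(1,1)\ge1$, so Lemma \ref{lem-min} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-char}]
Let $C$ realize the candidate, which is then ordered by Theorem \ref{th-main}. We show that $C\ge L$. Fix $u\in\D$, and let $E=\{UV\le u^2\}$ and $l_u(y)=\mathbf{P}[E\mid V=y]$. We have
\[
C(x,y)\ge\mathbf{P}[E,\,U\le x]+\mathbf{P}[E,\,V\le y]-\mathbf{P}[E].
\]
Equality holds when $xy=u^2$, because $E$ then contains the intersection of the events $\{U\le x\}$ and $\{V\le y\}$ and is contained in their union. Subtracting the equality at $(\varphi(u),\psi(u))$, we get
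\begin{equation}\label{frechet}
C(x,y)\ge\Pi(u)+\int_{\varphi(u)}^xk_u(z)\,dz+\int_{\psi(u)}^yl_u(z)\,dz .
\end{equation}
Let $z$ be a Lebesgue point of $k_u$, and let $v\in\D$. If $v<u$ and $\varphi(u)<z<\varphi(v)$, then Lemma \ref{lem-key} gives $zk_u(z)\ge m(v)$. If $v>u$ and $\varphi(v)<z<\varphi(u)$, it gives $zk_u(z)\le m(v)$. As $0\le k_u\le1$, it follows that $k_u(z)\ge\min\{1,a_u(z)/z\}$ for almost all $z>\varphi(u)$, and that the reverse inequality holds for almost all $z<\varphi(u)$. The same is true of $l_u$ and $b_u$. So (\ref{frechet}) yields $C\ge W_u$. Therefore
\begin{equation}\label{sandwich}
L(x,y)\le C(x,y)\le\Pi(\sqrt{xy}),
\end{equation}
and the second inequality is strict on $(0,1]^2$ off the path if $C$ realizes the candidate strictly. This proves the necessity of the conditions.

Conversely, let the candidate be ordered and satisfy (\ref{test}). Then $L\le0$ on the axes, so $L\le\min\{x,y\}$ by the Lipschitz property. By Lemma \ref{lem-L}, $L$ is a copula and (\ref{test}) is an equality on the path. Hence $L$ realizes the candidate, and it does so strictly when (\ref{test}) is strict off the path. It is the smallest realizing copula by (\ref{sandwich}).
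\end{proof}

\begin{proof}[Proof of Theorem \ref{th-simple}]
\textit{Necessity.} The Fr\'echet upper bound gives $\Pi\le\min\{\varphi,\psi\}$, and Theorem \ref{th-main} gives the ordering and the strict ordering. Suppose that $C$ realizes the candidate strictly. Since $C(u^2,1)=C(1,u^2)$, uniqueness implies
\begin{equation}\label{interior}
\varphi(u)<1\quad\textrm{and}\quad\psi(u)<1\quad\textrm{for}\quad0<u<1 .
\end{equation}
If $\Pi$ were constant on an interval, we could take $u<v$ in it with $u>0$ and $v$ close to $u$. Multiplying either coordinate of $(\varphi(u),\psi(u))$ by $v^2/u^2$ would then give two maximizers of level $v$. So $\Pi$ is strictly increasing.

\textit{Sufficiency in (i).} Since $\Pi(u)/u^2$ is non-increasing, we have $m\le\Pi$ on $\D$. Fix $u\in\D$. For $v\in\D$,
\begin{align}
a_u(x)&\le m(v)\quad\textrm{if } v\ge u \textrm{ and } x>\varphi(v),\label{R1}\\
a_u(x)&\ge m(v)\quad\textrm{if } v\le u \textrm{ and } x<\varphi(v).\label{R2}
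\end{align}
Indeed, (\ref{R1}) follows from the definition when $x<\varphi(u)$, and from the ordering when $x\ge\varphi(u)$. For (\ref{R2}) the two cases exchange roles.

Let $\underline{x}=\min_{[u,1]}\varphi$ and $\underline{y}=\min_{[u,1]}\psi$. Both are at least $\Pi(u)$, and $u_0:=(\underline{x}\,\underline{y})^{1/2}\le u$. For $x<\underline{x}$ we have $a_u(x)=\infty$. For $x>\underline{x}$ there is $v\in\D$ with $v\ge u$ and $\varphi(v)<x$, so $a_u(x)\le m(v)\le\Pi(v)\le\varphi(v)<x$. Thus, on $Q=[\underline{x},1]\times[\underline{y},1]$, the derivatives of $W_u$ with respect to $\log x$ and $\log y$ are almost everywhere $a_u$ and $b_u$, and they lie in $[0,1]$. It follows that
\[
N(v):=\max\{W_u(x,y):\ (x,y)\in Q,\ xy=v^2\}
\]
is Lipschitz on $[u_0,1]$. Inequalities (\ref{R1}) and (\ref{R2}) with $v=u$, and their counterparts for $b_u$, give $N(u)=\Pi(u)$.

Let $u<v<w$ with $v\in\D$. A point $(x,y)\in Q$ of level $w$ can be lowered to level $v$ without passing below $(\min\{x,\varphi(v)\},\min\{y,\psi(v)\})$, because the latter point has level at most $v$. This move stays in $Q$, and (\ref{R1}) gives
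\[
N(w)\le N(v)+2m(v)\log(w/v).
\]
Now let $u_0\le w<v<u$ with $v\in\D$. A point $(x,y)\in Q$ of level $w$ can be raised to level $v$ without passing above $(\max\{x,\varphi(v)\},\max\{y,\psi(v)\})$, and (\ref{R2}) gives
\[
N(v)\ge N(w)+2m(v)\log(v/w).
\]
Hence $N'\le\Pi'$ almost everywhere on $(u,1)$ and $N'\ge\Pi'$ almost everywhere on $(u_0,u)$. We conclude that $N\le\Pi$.

Next, take any $(x,y)$ with $P:=\Pi(\sqrt{xy})<\min\{x,y\}$. Put $x'=\max\{x,\underline{x}\}$, $y'=\max\{y,\underline{y}\}$ and $P'=\Pi(\sqrt{x'y'})$. Then
\[
W_u(x,y)\le P'-(x'-x)-(y'-y)\quad\textrm{and}\quad \frac{P'}{x'y'}\le\frac{P}{xy}.
\]
If $y'=y$, then $P'-P\le P(x'-x)/x\le x'-x$, and the case $x'=x$ is symmetric. If both coordinates were raised, then $P'=\Pi(u_0)\le\Pi(u)\le\min\{x',y'\}$, and so
\[
P'-P\le P'\Big(1-\frac{xy}{x'y'}\Big)\le P'\Big(1-\frac{x}{x'}\Big)+P'\Big(1-\frac{y}{y'}\Big)\le(x'-x)+(y'-y).
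\]
In all cases $W_u(x,y)\le P$. Since $u\in\D$ was arbitrary, $\min\{x,y,L(x,y)\}\le\Pi(\sqrt{xy})$ everywhere. By Lemma \ref{lem-L} and $\Pi\le\min\{\varphi,\psi\}$, the left-hand side is a copula and equality holds on the path. So the candidate is realized.

\textit{Sufficiency in (ii).} By (i) and Theorem \ref{th-char}, the copula $L$ realizes the candidate. Suppose that $L(x,y)=\Pi(v)$ at a point of level $v\in(0,1)$ off the path, say with $x>\varphi(v)$ and $y<\psi(v)$. Choose $u_n\in\D$ with $W_{u_n}(x,y)\to\Pi(v)$. Passing to a subsequence, we have one of two cases.

First, let $u_n\le v$ for all $n$. Fix $x_0\in(\varphi(v),x)$ and put
\[
\mu=\sup\{m(w):\ w\in\D,\ w<v,\ \varphi(w)>x_0\}.
\]
Then $a_{u_n}(z)\le\mu$ for $z>x_0$. This is immediate if $z\ge\varphi(u_n)$. Otherwise, there is $w\in\D\cap(u_n,v)$ with $x_0<\varphi(w)<z$, and $a_{u_n}(z)\le m(w)\le\mu$.

If the set defining $\mu$ is non-empty, let $w_0$ be the last level before $v$ with $\varphi(w_0)=x_0$. Choose $w_1<w_2$ in $\D\cap(w_0,v)$ with $x_0>\varphi(w_1)>\varphi(w_2)>\varphi(v)$. The strict ordering gives $\mu\le m(w_1)<m(w_2)\le m(w)$ for all $w\in\D$ near $v$. Therefore
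\[
\Pi(v)-\Pi(v')>2\mu\log(v/v')
\]
for $v'<v$ close to $v$. If the set is empty, this holds because $\mu=0$ and $\Pi$ is strictly increasing. For $v'$ so close to $v$ that $x(v'/v)^2>x_0$, we obtain
\[
L\big(x(v'/v)^2,y\big)\ge\lim_{n}W_{u_n}(x,y)-2\mu\log(v/v')>\Pi(v'),
\]
which contradicts (\ref{test}).

Second, let $u_n\ge v$ for all $n$. Fix $y_0\in(y,\psi(v))$ and put
\[
\mu=\inf\{m(w):\ w\in\D,\ w>v,\ \psi(w)<y_0\}.
\]
Then $b_{u_n}(z)\ge\mu$ for $z<y_0$. This is immediate if $z<\psi(u_n)$, and otherwise it follows by choosing $w\in\D\cap(v,u_n)$ with $z<\psi(w)<y_0$. Also, $m(w)<\mu$ for all $w\in\D$ near $v$. This is trivial if $\mu=\infty$. If not, let $w_0$ be the first level after $v$ with $\psi(w_0)=y_0$, and choose $w_1<w_2$ in $\D\cap(v,w_0)$ with $\psi(v)>\psi(w_1)>\psi(w_2)>y_0$; then $m(w)\le m(w_1)<m(w_2)\le\mu$.

Since $y\ge L(x,y)=\Pi(v)$ and $\Pi(u)/u^2$ is strictly decreasing, we also have $y(w/v)^2>\Pi(w)\ge m(w)$ for $w>v$ in $\D$. Hence, for $v'>v$ close to $v$,
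\[
L\big(x,y(v'/v)^2\big)\ge\Pi(v)+\int_v^{v'}\min\big\{y(w/v)^2,\mu\big\}\frac{2\,dw}{w}>\Pi(v'),
\]
which again contradicts (\ref{test}). So $L$ realizes the candidate strictly.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Necessity follows from Theorem 2.3 of Furman et al.\ (2015) and from (\ref{interior}), whose proof used only uniqueness. For sufficiency, note that $R=1/\max\{\varphi,\psi\}-1$ is continuous and positive on $(0,1)$ and tends to infinity at $0$. For $j\ge1$, put $u_j=1-2^{-j}$ and $\varepsilon_j=2^{-j}\min\{1/4,\inf_{(0,u_j]}R\}>0$. Define
\[
\Pi(u)=u^2G(u),\qquad G(u)=1+\sum_{j\ge1}\varepsilon_j\big((u_j-u)^+\big)^3 .
\]
The function $G$ is twice continuously differentiable, convex and strictly decreasing, with $G(1)=1$, $|G'|\le3/4$ and $G\le1+R$. Thus $\Pi(u)\le u^2/\max\{\varphi(u),\psi(u)\}=\min\{\varphi(u),\psi(u)\}$, and
\[
2m'(u)=4uG(u)+5u^2G'(u)+u^3G''(u)\ge u/4 .
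\]
As $m(u)\to0$ when $u\downarrow0$, the slope is positive and strictly increasing. So $\Pi$ is strictly increasing and $(\varphi,\Pi)$ is a strictly ordered candidate. Theorem \ref{th-simple}(ii) provides the required copula.
\end{proof}

\end{document}
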